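\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\Aut}{{\rm Aut}}
\newcommand{\sgn}{{\rm sgn}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\wt}{\widetilde}
\newcommand{\ot}{\otimes}
\newcommand{\lu}{\langle}
\newcommand{\ru}{\rangle}

\begin{document}

\title{On the Strassen algorithm and the symmetries of a hexagon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Burichenko proved that the automorphism group of the Strassen algorithm is
$S_3\times S_3$, and that the extended algorithm has a group of order 72. We
give a short, self-contained proof of both results, valid over every field.
In suitable notation, six terms of the algorithm are the signed words $xyzxyz$
in three distinct letters, written around a hexagon. The automorphisms are
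then, up to sign, the permutations of the letters combined with symmetries of
the hexagon. Three linear relations suffice to exclude any other automorphism
of the algorithm, so the isotropy group of matrix multiplication is not needed.
\end{abstract}

\paragraph{1. The Strassen algorithm.}
Let $K$ be any field, let $M=M_2(K)$, with matrix units $e_{ij}$, and put
$\delta=e_{11}+e_{22}$. Multiplication of $2\times2$ matrices is encoded by
the tensor
$$ T=\sum_{i,j,k=1}^2 e_{ij}\ot e_{jk}\ot e_{ki}\in M\ot M\ot M. $$
Strassen's method \cite{Strassen} of multiplying two such matrices with seven
multiplications amounts to the identity $T=D+s_1+\dots+s_6$, where
$D=\delta\ot\delta\ot\delta$ and, in the normalization of \cite{Bur},
\begin{align*}
s_1&=e_{11}\ot(e_{12}+e_{22})\ot(e_{21}-e_{22}),\\
s_2&=(e_{12}-e_{11})\ot e_{22}\ot(e_{11}+e_{21}),\\
s_3&=(e_{21}-e_{22})\ot e_{11}\ot(e_{12}+e_{22}),\\
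s_4&=e_{22}\ot(e_{11}+e_{21})\ot(e_{12}-e_{11}),\\
s_5&=(e_{11}+e_{21})\ot(e_{12}-e_{11})\ot e_{22},\\
s_6&=(e_{12}+e_{22})\ot(e_{21}-e_{22})\ot e_{11}.
\end{align*}
By the {\em Strassen algorithm} we mean the set $\cS=\{D,s_1,\dots,s_6\}$. Its
elements are called {\em terms}.

\paragraph{2. Earlier work and motivation.}
Burichenko \cite{Bur} found the automorphism groups of $\cS$ and of an
extended algorithm $\wt\cS$ in characteristic $0$. He gives generators by
explicit matrices, computes their relations and their action on the terms, and
proves a separate upper bound for each group. Chiantini, Ikenmeyer, Landsberg
and Ottaviani \cite{CILO} gave a geometric proof for $\cS$ over $\mathbb C$.
Their final step is brief, but it rests on the determination of the whole
isotropy group of $T$. This is a theorem of de Groote \cite{Groote}, which
they prove using Lie algebras and Dynkin diagrams. For the symmetry that
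transposes two factors they refer to \cite{Bur}.

Our proof starts by rewriting the algorithm as a set of words on a hexagon,
see (\ref{f:words}) and (\ref{f:match}). This brings three savings.
\begin{itemize}
\item All 72 symmetries become permutations of letters and of positions. No
matrices are multiplied and no group relations have to be checked.
\item The upper bound for $\cS$ follows from the linear relations
(\ref{f:delta}). Neither $T$ nor its isotropy group enters the argument.
\item The upper bound for $\wt\cS$ is a corollary of the one for $\cS$.
\end{itemize}

Several ingredients are known. An action of $S_3$ by conjugation goes back to
Clausen \cite{Clausen}; see \cite{IL} for the history. Descriptions of the
terms by three vectors in a plane and three linear forms appear in
\cite{Bur,CILO,GM,Jacob}, with vectors of zero sum in \cite{CILO,GM} and as an
alternating sum in \cite{Jacob}. The skew identification of the plane with its
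dual is used in \cite[\S6]{Bur} to build one generator; here it is applied to
the algorithm itself. The dependent triples of Lemma~\ref{l:triples}, their
use in the upper bound, and the six pairs of positions that form the sides of
our hexagon come from \cite[\S8]{Bur}. Everything we need is proved below.

\paragraph{3. Decomposable tensors and Segre automorphisms.}
A tensor in $W_1\ot\dots\ot W_n$ is {\em decomposable} if it is a product
$w_1\ot\dots\ot w_n$. A {\em Segre automorphism} is an invertible linear map
of this space that carries the set of decomposable tensors onto itself. When
all $W_m$ equal $W$, the obvious examples are the {\em standard} maps:
$g_1\ot\dots\ot g_n$ with $g_m\in GL(W)$, followed by a permutation of the
factors. They form a group.

It is classical that there are no other examples \cite{Westwick}. We include a
condensed form of the adjacency argument of \cite[\S3]{Bur}. A reader who
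defines symmetries to be standard maps, as in \cite{CILO}, needs from this
paragraph only the following familiar fact.
\begin{itemize}
\item[$(*)$] If two independent vectors and their sum are eigenvectors of a
linear map, then the three eigenvalues are equal.
\end{itemize}

\begin{prop}\label{pr:Segre}
If $2\le\dim W<\infty$, then every Segre automorphism $g$ of $W^{\ot n}$ is
standard.
\end{prop}

{\em Proof.} Call a line spanned by a decomposable tensor a {\em point}; it is
the same thing as an $n$-tuple of lines in $W$. Two points are {\em adjacent}
if they differ in exactly one coordinate. Adjacent points span a plane of
decomposable tensors. If $\lu p\ru$ and $\lu q\ru$ differ in coordinate $m$
and also elsewhere, then $p+q$ has rank $2$ with respect to the splitting of
the $m$-th factor from the rest. Hence $g$ preserves adjacency.

We reduce $g$ to $1$ by multiplying it by standard maps. Fix $0\ne w\in W$ and
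arrange that $g$ fixes $u=w^{\ot n}$. Let
$R_m=w\ot\dots\ot W\ot\dots\ot w$, with $W$ in place $m$. The maximal sets of
mutually adjacent points containing $\lu u\ru$ are the sets of points of
$R_1,\dots,R_n$, so $g$ permutes the $R_m$. After a permutation of the
factors, $g$ preserves each $R_m\cong W$ and acts on it by a map $g_m$ fixing
$w$. After multiplication by $(g_1\ot\dots\ot g_n)^{-1}$, it is the identity
on each $R_m$.

Now let a point $P$ differ from $\lu u\ru$ in $d\ge2$ coordinates. Choose two
of them and replace the first, the second, or both by $\lu w\ru$, obtaining
$P_1$, $P_2$, $P_{12}$. By induction on $d$, these three points are fixed by
$g$. The only points adjacent to both $P_1$ and $P_2$ are $P_{12}$ and $P$, so
$P$ is fixed too. Thus $g$ acts by a scalar on every point. By $(*)$ the
scalars agree on adjacent points, hence on all points. Since $g(u)=u$, we get
$g=1$. \hfill$\square$

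\paragraph{4. Automorphisms of algorithms.}
We use the definitions of \cite{Bur}. The group $\Aut(\cS)$ consists of the
Segre automorphisms of $M\ot M\ot M$ that map $\cS$ onto itself; they
necessarily fix the sum $T$.

Next, let $V=\lu e_1,e_2\ru$ be a plane, with dual basis $e^1,e^2$, and write
$M=V\ot V^*$ by putting $e_{ij}=e_i\ot e^j$. Then $M\ot M\ot M$ is a product
of six planes. The {\em extended algorithm} is $\wt\cS=\cS\cup\{D'\}$, where
$D'=-T$. The group $\Aut(\wt\cS)$ consists of the Segre automorphisms of the
sixfold product that map $\wt\cS$ onto itself.

\begin{theorem}\label{th:main}
Over any field $K$,

(1) $\Aut(\cS)\cong S_3\times S_3$;

(2) $\Aut(\wt\cS)\cong S_3\times D_{12}$, where $D_{12}$ is the dihedral group
of order $12$.
\end{theorem}

\paragraph{5. The algorithm on a hexagon.}
Put $a=e_1$, $b=e_2$, $c=-a-b$, and identify $V^*$ with $V$ by $e^1=b$,
$e^2=-a$. We write tensor products of vectors as words, so that $e_{11}=ab$,
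$e_{12}=-aa$, $e_{21}=bb$, $e_{22}=-ba$. Then
\begin{equation}\label{f:table}
\begin{aligned}
ab&=e_{11}, &\qquad bc&=e_{22}-e_{21}, &\qquad ca&=e_{12}+e_{22},\\
ba&=-e_{22}, & cb&=-e_{11}-e_{21}, & ac&=e_{12}-e_{11}.
\end{aligned}
\end{equation}
Subtracting the second row from the first gives
\begin{equation}\label{f:delta}
\delta=ab-ba=bc-cb=ca-ac.
\end{equation}
By (\ref{f:table}), the terms $s_1,\dots,s_6$ are the signed words
\begin{equation}\label{f:words}
s_{xyz}=-\sgn(xyz)\;xy\ot zx\ot yz=-\sgn(xyz)\;xyzxyz
\end{equation}
for $xyz=abc,\ acb,\ bca,\ bac,\ cba,\ cab$ respectively. Here $\sgn(xyz)$ is
the sign of $xyz$ as a rearrangement of $abc$.

Write $\delta_{pq}$ for the tensor $\delta=\sum_i e_ie^i$ with its first
factor in position $p$ and its second in position $q$ of $V^{\ot6}$. By
(\ref{f:delta}), $\delta_{qp}=-\delta_{pq}$. Since
$T=\sum e_ie^je_je^ke_ke^i=\delta_{32}\delta_{54}\delta_{16}$, we have
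\begin{equation}\label{f:match}
D=\delta_{12}\delta_{34}\delta_{56},\qquad
D'=\delta_{23}\delta_{45}\delta_{61}.
\end{equation}
Regard the positions $1,\dots,6$ as consecutive vertices of a hexagon. Each
$s_{xyz}$ is then a labelling of its three long diagonals by $a,b,c$, while
$D$ and $D'$ are its two triples of alternate sides.

\paragraph{6. The evident automorphisms.}
Let $\Sigma\cong S_3$ be the group of permutations of $a,b,c$. It acts
linearly on $V$, because the only relation $a+b+c=0$ is symmetric. Let
$\Delta\cong D_{12}$ be the symmetry group of the hexagon, generated by the
rotation $r:p\mapsto p+1$ (mod $6$) and the reflection $f:p\mapsto7-p$. Its
subgroup $\Delta_0=\lu r^2,f\ru\cong S_3$ permutes the sides $12$, $34$, $56$
in all six ways.

Let $(\sigma,\tau)\in\Sigma\times\Delta$ act on $V^{\ot6}$ as follows: apply
$\sigma$ to every factor, permute the positions by $\tau$, and multiply by
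$\sgn(\sigma)\varepsilon(\tau)$, where $\varepsilon$ is $1$ on rotations and
$-1$ on reflections. This is an action of the direct product, since renaming
letters commutes with moving them. It is faithful: the images of the words
$xxxxxx$ determine $\sigma$, and then those of the words with one $b$ and five
$a$'s determine $\tau$.

\begin{prop}\label{pr:some}
$\Sigma\times\Delta\le\Aut(\wt\cS)$ and $\Sigma\times\Delta_0\le\Aut(\cS)$.
\end{prop}

{\em Proof.} A transposition $\sigma$ of the letters changes the sign of
$\delta$, by (\ref{f:delta}), and changes the parity of $xyz$. Reading words
backwards does the same. In both cases the factor $-1$ in the action
compensates for this. So (\ref{f:words}) and (\ref{f:match}) give
$$
\begin{array}{llll}
\sigma:\quad & s_{xyz}\mapsto s_{\sigma(x)\sigma(y)\sigma(z)},\quad
 & D\mapsto D,\quad & D'\mapsto D';\\
f: & s_{xyz}\mapsto s_{zyx}, & D\mapsto D, & D'\mapsto D';\\
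r: & s_{xyz}\mapsto s_{zxy}, & D\mapsto D', & D'\mapsto D.
\end{array}
$$
Thus $\Sigma\times\Delta$ preserves $\wt\cS$, and $\Sigma\times\Delta_0$
preserves $\cS$. All these maps are standard on $V^{\ot6}$. Those in
$\Sigma\times\Delta_0$ permute the pairs $12$, $34$, $56$, so they are
standard on $M^{\ot3}$ as well. \hfill$\square$

\paragraph{7. The full automorphism groups.}
It remains to see that both inclusions of Proposition~\ref{pr:some} are
equalities.

\begin{lemma}\label{l:triples}
The seven matrices $\delta,ab,ba,bc,cb,ca,ac$ span distinct lines. The
linearly dependent triples among them are exactly the three triples
$\{\delta,xy,yx\}$.
\end{lemma}

{\em Proof.} By (\ref{f:table}), the matrices $\delta,ab,bc,ca$ form a basis
of $M$. By (\ref{f:delta}), a pair $\{xy,yx\}$ spans the plane
$\lu\delta,xy\ru$, so $\delta$ together with any one word from each pair is
also a basis. Hence a dependent set must contain a whole pair, and the plane
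of a pair contains none of the other four words. \hfill$\square$
\medskip

{\em Proof of Theorem~\ref{th:main}(1).} Let $g\in\Aut(\cS)$. By
Proposition~\ref{pr:Segre}, after multiplying by an element of $\Delta_0$ we
may assume that $g=g_1\ot g_2\ot g_3$ with $g_m\in GL(M)$. By (\ref{f:words}),
the $m$-th factors of the seven terms span the seven lines of
Lemma~\ref{l:triples}, each line occurring once. So $g_m$ permutes these lines
just as $g$ permutes the terms, and it preserves dependent triples. The only
line common to the three dependent triples is $\lu\delta\ru$. Therefore $g$
fixes $D$.

The group $\Sigma$ preserves the factors and is transitive on the other six
terms, so we may assume that $g$ also fixes $s_{abc}$. If $g$ fixes $s_{xyz}$,
then $g_1$ fixes $\lu\delta\ru$ and $\lu xy\ru$, hence the third line
$\lu yx\ru$ of their triple; so $g$ fixes $s_{yxz}$. The same argument for
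$g_3$ and $\lu yz\ru$ shows that $g$ fixes $s_{xzy}$. These two exchanges
generate all rearrangements of $abc$. Hence $g$ fixes every term.

All seven matrices are now eigenvectors of each $g_m$. By (\ref{f:delta}) and
$(*)$ they have a common eigenvalue, so $g_m$ is a scalar. Thus $g$ is a
scalar fixing $D$, that is, $g=1$. This proves
$\Aut(\cS)=\Sigma\times\Delta_0$. \hfill$\square$
\medskip

{\em Proof of Theorem~\ref{th:main}(2).} Let $g\in\Aut(\wt\cS)$. Since
$\delta$ has rank $2$, the elements of $\wt\cS$ that are not decomposable in
$V^{\ot6}$ are exactly $D$ and $D'$. Multiplying by $r$ if necessary, we may
therefore assume that $g(D)=D$ and $g(\cS)=\cS$.

Split two of the six positions from the other four. With respect to this
splitting, $D$ has rank $1$ if the two positions are $12$, $34$ or $56$, and
rank $2\cdot2=4$ otherwise. By Proposition~\ref{pr:Segre}, $g$ is standard on
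$V^{\ot6}$. As it fixes $D$, its permutation of the positions preserves these
ranks, and so permutes the pairs $12$, $34$, $56$. Hence $g$ is also standard
on $M^{\ot3}$, and $g\in\Aut(\cS)=\Sigma\times\Delta_0$. This proves
$\Aut(\wt\cS)=\Sigma\times\Delta$. \hfill$\square$

\end{document}
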